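# Deep learning for the change-point Cox model without event times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the deep partially linear Cox model with a change point when every event time is missing or recorded with arbitrary error. The usable data are the covariates, the event indicators and the follow-up times of event-free subjects. We show that these data identify the model if the length of follow-up depends only on the adjustment covariates. The change point can be estimated at rate $n^{-1}$, and the treatment effects can be estimated with semiparametric efficiency. We also determine the worst-case cost of losing the event times. If cumulative hazards during follow-up are at most $v$, an estimator with closed-form weights has efficiency at least $1-\{(\sinh v-v)/(\cosh v-1)\}^2$ relative to the efficient estimator based on exact right-censored times, and no regular estimator has a better guarantee. The guarantee exceeds 94% when no subject's event probability exceeds one half.

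**Keywords** Change point · Current status data · Deep neural network · Delayed detection · Semiparametric efficiency

## 1 Introduction

A change-point Cox model allows covariate effects to jump when a variable such as age crosses an unknown threshold. Pons (2003) and Kosorok and Song (2007) developed the theory for right-censored data. Zhong et al. (2022) fitted the partially linear Cox model with a deep neural network (DNN), and Wu et al. (2024) did so for current status data, building on Huang (1996). Recently, Huang et al. (2026) combined a DNN with a change point under current status observation.

Their application raises a question that their theory does not cover. Because relapse may be detected late, they analyze the Rotterdam breast cancer data as current status data, with the time to relapse or last follow-up as the examination time. For a patient who relapses, however, this time is the relapse date, possibly delayed, so it is not independent of the event time. The independent examination time is the date on which her follow-up would have ended, and that date is not in the record. If relapse dates cannot be trusted, then no usable time remains for anyone who relapsed. Can the model still be estimated, and how much precision is lost?

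Two groups suffice to show why estimation may be possible. Suppose that they share an unknown follow-up density $\omega$ and have cumulative hazards $\Lambda$ and $\varrho\Lambda$, with $\varrho\ne1$. The follow-up times of their event-free subjects have subdensities $p_0=\omega e^{-\Lambda}$ and $p_1=\omega e^{-\varrho\Lambda}$. Since $\omega$ integrates to one,
$$\int p_0\,(p_0/p_1)^{1/(\varrho-1)}\,du=1 .$$
The left side is strictly monotone in the exponent, so this equation determines the hazard ratio.

Existing methods for unreliable times model the source of the error, through a copula for informative examinations (Ma et al. 2015) or a measurement error distribution for event times (Oh et al. 2018). The closest work on identification concerns the opposite pattern, in which event times are observed and censoring times are missing (Hu et al. 1998; Hoshino et al. 2026). Hoshino et al. also use the total mass of the censoring distribution to fix a scale, but they observe the event time of every case. Cuzick (1982) compared the test of event proportions with the logrank test, and Stewart and Pierce (1982) studied efficiency with grouped times. To our knowledge, there is no semiparametric theory for hazard ratios when no time is available for any case.

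This paper makes three contributions.

(i) We prove that the model is identifiable without event times, and obtain DNN convergence rates and an $n$-consistent estimator of the change point.

(ii) We construct two asymptotically normal estimators of the treatment effects. One has closed-form weights, and the other attains the information bound.

(iii) We find the sharp lower bound on efficiency relative to exact right-censored data.

Section 2 describes the model and estimators, and Sect. 3 states the main results. Section 4 shows what the current status likelihood estimates when applied to right-censored data. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Model specification and methodology

### 2.1 Framework of deep neural network

We use sparse ReLU networks whose weights are bounded by one and whose outputs are bounded by a large constant $B$. Only two properties of these classes are needed.

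Consider a function $\phi_q\circ\cdots\circ\phi_0$ on a cube, where each coordinate of $\phi_i$ depends on at most $t_i$ arguments and belongs to a Hölder ball of smoothness $s_i$. Put
$$s_i^*=s_i\prod_{l>i}(s_l\wedge1),\qquad \alpha_n=\max_i n^{-s_i^*/(2s_i^*+t_i)} .$$
Take networks with depth of order $\log n$, width of order $n\alpha_n^2$ and of order $n\alpha_n^2\log n$ nonzero weights, with suitable constants. Then some network is uniformly within $O(\alpha_n)$ of the function. Moreover, the class has supremum-norm metric entropy $O(n\alpha_n^2\log^3n)$ at radius $1/n$ (Schmidt-Hieber 2020, proof of Theorem 1, and Lemma 5).

### 2.2 Model and estimation

Let $W=(X,Z,E)$, where $X\in\mathbb R^p$ codes the treatment, $Z\in[0,1]^r$ contains the adjustment covariates and $E$ is the threshold variable. Write $J=1\{E>\zeta_0\}$, $\tilde X=(X^\top,JX^\top)^\top$ and $\theta_0=(\beta_0^\top,\gamma_0^\top)^\top$. As in Huang et al. (2026), the event time $T$ has cumulative hazard
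$$V_0(t,W)=\Lambda_0(t)\rho_0(W),\qquad \rho_0(W)=\exp\{\theta_0^\top\tilde X+g_0(Z)+h_0(Z)J\}.\tag{1}$$

Let $C$ be the time at which follow-up would end in the absence of an event, and let $\Delta=1\{T\le C\}$. We use $n$ independent copies of
$$O=(W,\ \Delta,\ (1-\Delta)C).$$
Any date recorded for a subject with $\Delta=1$ is ignored, so its error may depend on $(T,C,W)$ in any way.

Assume that $C$ takes values in $\mathcal U=[\tau_1,\tau_2]$, with $\tau_1>0$. We parametrize its conditional density by $\omega(u|z)=e^{f(u,z)}/\int e^{f(t,z)}dt$. All time integrals are over $\mathcal U$. For $\eta=(\Lambda,\theta,g,h,\zeta,f)$, define $\rho$ and $V$ as in (1). The likelihood of one observation, given $W$, is
$$p_\eta(O)=\big\{\omega(C|Z)e^{-V(C,W)}\big\}^{1-\Delta}\Big\{\int\omega(u|Z)\big(1-e^{-V(u,W)}\big)du\Big\}^{\Delta}.\tag{2}$$

In the parameter space $\mathcal N$, the quantities $|\log\Lambda|$, $|\theta|$, $|g|$, $|h|$ and $|f|$ are at most $B$, the function $\Lambda$ is nondecreasing on $\mathcal U$, and $\zeta\in[\zeta_1,\zeta_2]$. We fix the scale by $\int\log\Lambda\,du=0$ and do not center $g$ or $h$.

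The estimator $\hat\eta$ maximizes the likelihood over the following sieve in $\mathcal N$. The functions $g,h,f$ are networks. The function $\log\Lambda$ is a linear spline with of order $(n/\log n)^{1/3}$ equally spaced knots. The threshold lies on an equally spaced grid with mesh of order $1/n$.

We also estimate $\pi_0(x,j|z)=P(X=x,J=j\mid Z=z)$. Its estimator $\hat\pi$ maximizes the multinomial likelihood over softmax transforms of networks, with $\hat J=1\{E>\hat\zeta\}$ in place of $J$.

### 2.3 Estimating functions

A *weight* is a square-integrable $\mathbb R^{2p}$-valued function $D(u,W)$ that depends on $W$ only through $(X,J,Z)$. Inside an expectation, a function of $(u,W)$ written without arguments is evaluated at $(C,W)$. Define
$$\psi(D,\eta)=\int D(u,W)\,\omega(u|Z)\,du-(1-\Delta)e^{V(C,W)}D(C,W),\qquad \Gamma(D)=\mathbb E(DV_0\tilde X^\top).$$
Then $\psi(D):=\psi(D,\eta_0)$ has conditional mean zero given $W$.

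Put $m=\mathbb E(V_0|W)$, $\sigma^2=\mathbb E(e^{V_0}-1|W)$ and $w=m^2/\sigma^2$. The closed-form weight is
$$D_c=\frac m{\sigma^2}(\tilde X-k_0),\qquad k_0=\frac{\mathbb E(w\tilde X\mid J,Z)}{\mathbb E(w\mid J,Z)} .\tag{3}$$
It does not depend on $u$, so $\psi(D_c)=D_c\{1-(1-\Delta)e^{V_0(C,W)}\}$.

For full efficiency we need more weights. Any weight $q$ can be made insensitive to the nuisance parameters by the following linear map $\Pi$:
$$\begin{aligned}
q^{(1)}(u,W)&=q(u,W)-\mathbb E\{q(u,W)\mid Z\},\\
q^{(2)}(u,W)&=q^{(1)}(u,W)-\mathbb E(V_0q^{(1)}\mid J,Z)/\mathbb E(V_0\mid J,Z),\\
\Pi q(u,W)&=q^{(2)}(u,W)-R(u)\,\frac{\rho_0-\mathbb E(\rho_0|Z)}{\omega_0(u|Z)\operatorname{Var}(\rho_0|Z)},
\end{aligned}\tag{4}$$
where $R(u)=\mathbb E\{\omega_0(u|Z)\rho_0\,q^{(2)}(u,W)\}$. Let $q_1,q_2,\ldots$ list the weights that, for each $(x,j)$, are polynomials in $(u,z)$ with rational coefficients. By inserting copies of zero, arrange that $\|q_l\|_\infty\le l$.

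The conditional moments in (3) and (4) are finite sums and one-dimensional integrals. We estimate them by substituting $(\hat\eta,\hat\pi)$, and truncate the fitted variance from below at the constant $b$ of Sect. 3. Fitted functions are evaluated at $\hat J$.

**Algorithm 1.** Split the sample into four equal parts, with empirical measures $\mathbb P_1,\ldots,\mathbb P_4$.

1. Compute $\hat\eta$ and $\hat\pi$ from part 1.
2. Form $\hat D_c$ and the fitted versions $\hat D_l$ of $\Pi q_l$ for $l\le N_n$. In $R$, replace the expectation over $Z$ by an average over part 2.
3. Put $\hat\Gamma(D)=\mathbb P_3\int D\hat V\tilde X^\top\hat\omega\,du$. Let $\hat D_e$ be the $\hat D_l$ that maximizes $2\operatorname{tr}\hat\Gamma(\hat D_l)-\mathbb P_3|\psi(\hat D_l,\hat\eta)|^2$.
4. For $\hat D=\hat D_c$ and $\hat D=\hat D_e$, compute $\hat\theta+\hat\Gamma(\hat D)^{-1}\mathbb P_4\psi(\hat D,\hat\eta)$. Let $Q(\zeta)$ be the log-likelihood of part 4 at $\hat\eta$, with $\hat\zeta$ replaced by $\zeta$.
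5. Rotate the parts cyclically. Average the four updates of each type to obtain $\hat\theta_c$ and $\hat\theta_e$. Let $\hat\zeta_*$ maximize the sum of the four functions $Q$ on $[\zeta_1,\zeta_2]$.

The sample splitting follows Schick (1986) and Chernozhukov et al. (2018). Approaching an information bound through a growing family of moments is in the spirit of Chamberlain (1987).

## 3 Asymptotic properties

Write $\|\phi\|^2=\mathbb E\int|\phi(u,W)|^2du$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\eta$. Define
$$d^2(\eta,\eta_0)=\|\log(\Lambda/\Lambda_0)\|^2+\|\log(\omega/\omega_0)\|^2+|\theta-\theta_0|^2+\|g-g_0\|^2+\|h-h_0\|^2+|\zeta-\zeta_0| .$$
The likelihood (2) is a density with respect to the measure $\mu$ consisting of Lebesgue measure on $\mathcal U$ and a unit atom for $\Delta=1$. Let $H^2(\eta,\eta_0)=\mathbb E\int(\sqrt{p_\eta}-\sqrt{p_{\eta_0}})^2d\mu$.

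We impose the following conditions, with a small constant $b>0$.

(C1) Given $W$, the times $T$ and $C$ are independent, and $C$ has density $\omega_0(\cdot|Z)$.

(C2) The parameter $\eta_0$ belongs to $\mathcal N$ with $B-1$ in place of $B$, and $\zeta_1<\zeta_0<\zeta_2$. The baseline is continuous on $[0,\tau_2]$, and it is Lipschitz on $\mathcal U$ with derivative bounded away from zero.

(C3) The support of $X$ is finite and is not contained in an affine hyperplane, and $P(X=x|Z)\ge b$ on that support. Given $(X,Z)$, each of the events $E\le\zeta_1$ and $E>\zeta_2$ has probability at least $b$, and $E$ has a density between $b$ and $1/b$ on $[\zeta_1,\zeta_2]$.

(C4) $P\{\gamma_0^\top X+h_0(Z)\ne0\}>0$, and $\operatorname{Var}(\rho_0|Z)\ge b$.

(C5) For some $\delta_n\to0$ with $\delta_n\ge(\log n/n)^{1/3}$, each of $g_0,h_0,f_0$ and $\log\pi_0(x,j|\cdot)$ is uniformly within $O(\delta_n)$ of its network class. Each class has supremum-norm metric entropy $O(n\delta_n^2)$ at radius $1/n$.

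Condition (C1) is the substantive assumption: follow-up may depend on $Z$, but not additionally on $(X,E)$. Section 4 shows that this restriction cannot simply be removed. Conditions (C2) and (C3) give boundedness and overlap. The first part of (C4) says that a change point exists. The second holds, for small enough $b$, whenever $\theta_0\neq0$ or $|h_0|$ is bounded away from zero. For the composite functions of Sect. 2.1, (C5) holds with
$$\delta_n=\alpha_n\log^{3/2}n+(\log n/n)^{1/3},$$
where $\alpha_n$ is the slowest of their rates.

**Theorem 1** (Identifiability) *Under (C1)–(C4), $d(\eta,\eta_0)\asymp H(\eta,\eta_0)$ uniformly over $\eta\in\mathcal N$. In particular, the law of $O$ determines $\theta_0$, $g_0$, $h_0$, $\zeta_0$, $\omega_0$ and the restriction of $\Lambda_0$ to $\mathcal U$.*

Identification is therefore Lipschitz stable. Any Hellinger rate for the observed-data density passes unchanged to the parameters.

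**Theorem 2** (Consistency and convergence rate) *Under (C1)–(C5),*
$$d(\hat\eta,\eta_0)+\max_{x,j}\|\hat\pi(x,j|\cdot)-\pi_0(x,j|\cdot)\|=O_P(\delta_n),\qquad \hat\zeta_*-\zeta_0=O_P(n^{-1}).$$

We next define the information bound, treating $\zeta_0$ as known. A perturbation $\phi(u,W)$ of the log subdensity $\log\omega_0-V_0$ has score
$$S\phi=(1-\Delta)\phi(C,W)-\Delta\,\frac{\mathbb E(\phi e^{-V_0}|W)}{P(\Delta=1|W)} .$$
The score for $\theta$ is $\dot\ell_\theta=S(-V_0\tilde X)$. The nuisance perturbations form the space
$$\mathcal T=\big\{c(u,Z)-V_0(u,W)\{a(u)+k(J,Z)\}:\ a,c,k\text{ bounded},\ \mathbb E(c|Z)=0\big\}.$$
The efficient score $\ell^*$ is the residual of $\dot\ell_\theta$ after projection onto the closure of $S\mathcal T$. Put
$$I=\mathbb E(\ell^{*\otimes2}),\qquad I_c=\mathbb E\{w(\tilde X-k_0)^{\otimes2}\}.$$

**Theorem 3** (Semiparametric efficiency) *Under (C1)–(C4), $I\succeq I_c\succ0$. If (C5) also holds and $\sqrt n\,\delta_n^2\to0$, then*
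$$\sqrt n(\hat\theta_c-\theta_0)\xrightarrow{d}N(0,I_c^{-1}).$$
*If, in addition, $N_n\to\infty$ and $N_n^3\sqrt n\,\delta_n^2\to0$, then*
$$\sqrt n(\hat\theta_e-\theta_0)=n^{-1/2}\sum_{i=1}^nI^{-1}\ell^*(O_i)+o_P(1)\xrightarrow{d}N(0,I^{-1}).$$
*Under the respective conditions, $\hat\Gamma(\hat D_c)$ and $\hat\Gamma(\hat D_e)$ are consistent for $I_c$ and $I$.*

For composite functions, the rate requirement is $n\alpha_n^4\to0$, which has the same form as in Huang et al. (2026), and one may take $N_n=\lceil\log n\rceil$. No smoothness condition is placed on the least favorable direction.

We now compare with an analyst who observes $(T\wedge C,\Delta,W)$ without error. That analyst's information $I_R$ is given by
$$\lambda^\top I_R\lambda=\inf_{a,k}\mathbb E\big[\Delta\{\lambda^\top\tilde X-a(T)-k(J,Z)\}^2\big],\qquad\lambda\in\mathbb R^{2p},\tag{5}$$
where $a$ and $k$ are square integrable. This is the information bound for the partially linear Cox model with nonparametric covariate $(J,Z)$ (Sasieni 1992; Zhong et al. 2022). Define
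$$\kappa(v)=1-\Big(\frac{\sinh v-v}{\cosh v-1}\Big)^2 .$$

**Theorem 4** (Cost of losing the event times) *Suppose that (C1)–(C4) hold and $V_0(C,W)\le v$ almost surely. Then*
$$I\succeq I_c\succeq\kappa(v)\,I_R .$$
*The constant is sharp. For every $v>0$, the infimum of $\lambda^\top I\lambda/\lambda^\top I_R\lambda$ over such models, with any $B$ and $b$, and over $\lambda\neq0$ equals $\kappa(v)$.*

Thus $\hat\theta_c$ has efficiency at least $\kappa(v)$ for every treatment contrast, and no regular estimator based on $O$ can guarantee more. The bound does not depend on the dimension of $Z$, the shape of the baseline or the follow-up distribution. Since $\kappa(v)=1-v^2/9+O(v^4)$, the loss is of second order in the event probability.

**Table 1** Guaranteed efficiency relative to exact right-censored data

| Largest event probability $1-e^{-v}$ | 0.2 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
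| $\kappa(v)$ | 0.994 | 0.948 | 0.756 | 0.573 |

## 4 Right-censored data in the current status likelihood

We return to the analysis described in Sect. 1, in the case where detection is immediate, so that $U=T\wedge C$. The expected current status log-likelihood is
$$\mathbb E\big[\Delta\log\{1-e^{-\Lambda(U)\rho(W)}\}-(1-\Delta)\Lambda(U)\rho(W)\big].\tag{6}$$
We maximize it over bounded nondecreasing $\log\Lambda$ on $(0,\tau_2]$ and over $\rho$ of the form (1), with $\zeta_0$ known.

**Proposition 1** *Assume (C3). Let $X\in\{0,1\}$, let $g_0$ and $h_0$ be constants, let $\Lambda_0(t)$ be proportional to $t$, and let $C$ be uniform on $\mathcal U$ and independent of $(T,W)$. Put $\Phi(\varrho)=-\log\mathbb E\,e^{-\varrho\Lambda_0(C)}$.*

*(i) The maximizers of (6) are characterized by $\Lambda(U)\rho(W)=\Phi\{\rho_0(W)\}$ almost surely. On each side of the threshold, the fitted hazard ratio lies strictly between one and the true ratio, unless the true ratio is one.*

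*(ii) Let $\gamma_0=0$, and fix $\beta_0\ne0$ and $g_0+h_0$. For all sufficiently large $h_0$, the fitted $\gamma$ is nonzero and has the sign opposite to that of $\beta_0$.*

*(iii) If the density of $C$ may depend on $(X,J)$, the fitted parameters in (i) can generate the same law of $O$ as the true parameters.*

By (ii), a treatment with the same hazard ratio on both sides can appear weaker on the side with higher risk. This does not show that the change in chemotherapy effect reported by Huang et al. (2026) is spurious, but it shows that their likelihood, applied to such data, can produce a change where none exists. By (iii), identifiability can fail without the restriction on follow-up in (C1).

## 5 Concluding remarks

Event times are not needed for efficient-rate inference in the change-point Cox model. Under (C1), the event indicators and the follow-up times of event-free subjects identify the model, and at moderate event probabilities they retain most of the information about treatment effects.

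The method requires $\Delta$ to be correct, so it does not cover events that remain undetected at the last examination. It also excludes censoring that depends on treatment or on the threshold variable given $Z$, such as age-related death before relapse when $E$ is age. Our results are asymptotic and concern global maximizers over the sieve. We have not run simulations or reanalyzed the Rotterdam data. The estimator $\hat\theta_e$ serves to show that the information bound is attainable, while $\hat\theta_c$ is the natural candidate for applications.

## Appendix: Proofs

On $\mathcal N$, the functions $\Lambda,\rho,V,\omega$ and $p_\eta$ are uniformly bounded above and away from zero. Hence $H^2\asymp\mathbb E\int\log^2(p_\eta/p_{\eta_0})\,d\mu$. We use these facts without further mention.

### A.1 Proof of Theorem 1

The thresholds $\zeta$ and $\zeta_0$ classify a subject differently with probability $O(|\zeta-\zeta_0|)$. Off this event, (2) is Lipschitz in the other parameters. This gives $H\lesssim d$.

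For the converse, put $c=\log(\omega/\omega_0)$ and $\phi=c-\Lambda\rho+\Lambda_0\rho_0$. This is the log-likelihood ratio on $\{\Delta=0\}$, so $\|\phi\|\lesssim H$.

*Step 1.* We have $\omega-\omega_0=c\,\bar\omega$, where $\bar\omega=\omega_0\int_0^1e^{tc}dt$ is bounded above and away from zero. Let $\langle\cdot\rangle$ denote averaging in $u$ with density proportional to $\bar\omega(u|Z)$. Both $\omega$ and $\omega_0$ integrate to one, so $\langle c\rangle=0$. Averaging $\phi$ gives
$$\rho=s(Z)\rho_0+\xi(W),\qquad s=\langle\Lambda_0\rangle/\langle\Lambda\rangle,\qquad \xi=-\langle\phi\rangle/\langle\Lambda\rangle,$$
and $\|\xi\|\lesssim H$.

*Step 2.* Substitution yields $\phi+\Lambda\xi=c-(s\Lambda-\Lambda_0)\rho_0$. For fixed $u$, both $c$ and $s\Lambda-\Lambda_0$ are functions of $Z$. Taking variances given $Z$, we obtain
$$(s\Lambda-\Lambda_0)^2\operatorname{Var}(\rho_0|Z)\le\mathbb E\big[\{\phi(u,W)+\Lambda(u)\xi\}^2\mid Z\big].$$
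By (C4), $\|s\Lambda-\Lambda_0\|\lesssim H$. Since $V-V_0=(s\Lambda-\Lambda_0)\rho_0+\Lambda\xi$ and $c=\phi+V-V_0$, it follows that $\|V-V_0\|+\|c\|\lesssim H$.

Now $\log(V/V_0)=\log(\Lambda/\Lambda_0)+\log(\rho/\rho_0)$. The two terms are orthogonal because the first integrates to zero in $u$. Each therefore has norm $\lesssim H$.

*Step 3.* For $j=0,1$, let $r^j=(\beta+j\gamma)^\top X+g(Z)+jh(Z)$. Restricting to $\{E\le\zeta_1\}$ and to $\{E>\zeta_2\}$ and using (C3) gives $\|r^j-r_0^j\|\lesssim H$. By (C3), $\operatorname{Var}(X|Z)$ is uniformly positive definite. Taking variances given $Z$ shows that $|\theta-\theta_0|\lesssim H$, and then $\|g-g_0\|+\|h-h_0\|\lesssim H$.

When $E$ lies between $\zeta$ and $\zeta_0$, we have $\log(\rho/\rho_0)=\pm(\gamma_0^\top X+h_0)+r^j-r_0^j$ for the appropriate $j$. Consequently,
$$|\zeta-\zeta_0|\,\|\gamma_0^\top X+h_0\|^2\lesssim H^2 .$$
The norm on the left is positive by (C4). ∎

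### A.2 Proof of Theorem 2

We use a finite-net version of a standard likelihood argument (Wong and Shen 1995). Here $\mathbb P_n$ is the empirical measure of $n$ independent observations.

**Lemma 1** *Consider a class of conditional densities that, together with the true density $p_0$, are uniformly bounded above and away from zero. Suppose that their logarithms have a supremum-norm $O(1/n)$-net of size $\exp\{O(n\delta_n^2)\}$, and that the class contains a nonrandom $p_n$ with $H(p_n,p_0)\lesssim\delta_n$. If $\hat p$ belongs to the class and $\mathbb P_n\log(\hat p/p_n)\ge-O_P(\delta_n^2)$, then $H(\hat p,p_0)=O_P(\delta_n)$.*

*Proof* The mean and second moment of $\log(p_n/p_0)$ are $O(\delta_n^2)$. Since $n\delta_n^2\to\infty$, Chebyshev's inequality gives $\mathbb P_n\log(\hat p/p_0)\ge-O_P(\delta_n^2)$. The same holds for the nearest element of the net, which we may take inside the class.

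For a fixed $p$ with $H(p,p_0)\ge t$, Markov's inequality applied to $\prod_i(p/p_0)^{1/2}(O_i)$ gives
$$P\{\mathbb P_n\log(p/p_0)\ge-t^2/2\}\le e^{nt^2/4}(1-t^2/2)^n\le e^{-nt^2/4}.$$
Take $t=K\delta_n$ with $K$ large, and sum over the net. ∎

Linear interpolation of $\log\Lambda_0$, followed by centering, preserves monotonicity and has error $O\{(\log n/n)^{1/3}\}$. The splines, the coefficients $\theta$ and the grid have total entropy $O(n^{1/3}\log^{2/3}n)=O(n\delta_n^2)$. By (C5), Lemma 1 applies to $\hat\eta$, and Theorem 1 gives $d(\hat\eta,\eta_0)=O_P(\delta_n)$.

In particular, $|\hat\zeta-\zeta_0|=O_P(\delta_n^2)$. Markov's inequality applied to $\mathbb P_11\{|E-\zeta_0|\le K\delta_n^2\}$ shows that $\mathbb P_11\{\hat J\ne J\}=O_P(\delta_n^2)$. Replacing $\hat J$ by $J$ thus changes the average multinomial log-likelihood by $O_P(\delta_n^2)$, uniformly over its class. Lemma 1 gives the rate for $\hat\pi$.

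For the rest of the Appendix, put
$$\varepsilon_1(u,z)=|\log(\hat\Lambda/\Lambda_0)|+|\log(\hat\omega/\omega_0)|+|\hat\theta-\theta_0|+|\hat g-g_0|+|\hat h-h_0|+\max_{x,j}|\hat\pi-\pi_0|$$
and $\varepsilon(u,z)=\varepsilon_1(u,z)+\int\varepsilon_1(t,z)dt$. We have shown that
$$\hat\delta:=\|\varepsilon\|+|\hat\zeta-\zeta_0|^{1/2}+n^{-1/2}=O_P(\delta_n).$$

To treat $\hat\zeta_*$, condition on part 1. Only subjects with $E$ between $\zeta$ and $\zeta_0$ contribute to $Q(\zeta)-Q(\zeta_0)$. Each contributes a bounded fitted log-likelihood ratio of the wrong regime to the correct one. At the true parameters, its mean given $W$ is minus a Kullback–Leibler divergence, which dominates the squared Hellinger distance. At the fitted parameters, the mean is therefore at most
$$-c_1\{\gamma_0^\top X+h_0(Z)\}^2+c_2\int\varepsilon(u,Z)\,du$$
for positive constants $c_1,c_2$. By (C3) and (C4), with probability tending to one, the conditional mean of $Q(\zeta)-Q(\zeta_0)$ is at most $-c_3n|\zeta-\zeta_0|$ for all $\zeta$, with $c_3>0$.

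For $|\zeta-\zeta_0|\le t$, the summands form a VC class of bounded index whose envelope has second moment $O(t)$. The expected supremum of the absolute centered sum is therefore $O(\sqrt{nt})$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Apply Markov's inequality on the shells $2^lK<n|\zeta-\zeta_0|\le2^{l+1}K$. The probability that $Q(\zeta)\ge Q(\zeta_0)$ for some $|\zeta-\zeta_0|>K/n$ is at most
$$o(1)+O\Big\{\sum_{l\ge0}(2^lK)^{-1/2}\Big\}=o(1)+O(K^{-1/2}).$$
A union bound over the four rotations completes the proof. ∎

### A.3 Proof of Theorem 3

Since $\mathbb E(S\phi|W)=0$, we have
$$\mathbb E\{\psi(D)\,S\phi\}=-\mathbb E(D\phi),\qquad \mathbb E\{\psi(D)\dot\ell_\theta^\top\}=\Gamma(D).\tag{7}$$
Call $D$ *admissible* if $\mathbb E(D\phi)=0$ for all $\phi\in\mathcal T$. For such $D$, (7) gives $\Gamma(D)=\mathbb E\{\psi(D)\ell^{*\top}\}$. Varying $c$, $k$ and $a$ separately shows that admissibility is equivalent to the following conditions, each holding almost everywhere:

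(a) $\mathbb E\{D(u,W)|Z\}$ does not depend on $u$;

(b) $\mathbb E(V_0D\mid J,Z)=0$;

(c) $\mathbb E\{\omega_0(u|Z)\rho_0D(u,W)\}=0$.

**Lemma 2** *Each $\Pi q$ is admissible, and $\inf_l\mathbb E|\psi(\Pi q_l)-\ell^*|^2=0$.*

*Proof* The weight $q^{(2)}$ satisfies (a) and (b) by construction. The last term in (4) has mean zero given $Z$ for each $u$, so it preserves (a). It preserves (b) because $\int R\Lambda_0\,du=\mathbb E(V_0q^{(2)})=0$. It enforces (c) because $\mathbb E[\rho_0\{\rho_0-\mathbb E(\rho_0|Z)\}|Z]=\operatorname{Var}(\rho_0|Z)$.

If $q$ is already admissible, the first step of (4) subtracts a function of $Z$, the second adds it back, and $R=0$. Hence $\Pi q=q$.

The score $\ell^*$ has mean zero given $W$ and depends on $W$ only through $(X,J,Z)$. Write it as $(1-\Delta)l_0(C,W)+\Delta l_1(W)$, and put $D^*=(l_1-l_0)e^{-V_0}$. The zero conditional mean gives $\int D^*\omega_0\,du=l_1$, so $\psi(D^*)=\ell^*$. By (7), $D^*$ is admissible, and thus $\ell^*=\psi(\Pi D^*)$. Finally, the linear maps $\Pi$ and $\psi$ are bounded in $L^2$, and the $q_l$ are dense among weights. ∎

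**Lemma 3** *Let $N_n\ge1$ and $N_n^3\sqrt n\,\delta_n^2\to0$. Let $\hat D$ and an admissible $D_n$ depend only on parts 1–3, with*
$$\|\hat D\|_\infty+\|D_n\|_\infty\lesssim N_n,\qquad \|\hat D-D_n\|+|\hat\Gamma(\hat D)-\Gamma(D_n)|=O_P(N_n^2\delta_n).$$
*Suppose that $\psi(D_n)$ converges in $L^2$, in probability, to a fixed $\psi_0$, and that $\Gamma_0=\mathbb E(\psi_0\dot\ell_\theta^\top)$ is nonsingular. Then $\hat\Gamma(\hat D)\to\Gamma_0$ in probability, and the update in Step 4 equals $\theta_0+\Gamma_0^{-1}\mathbb P_4\psi_0+o_P(n^{-1/2})$.*

In $\|\hat D-D_n\|$ and similar norms, both weights are evaluated at the true $J$.

*Proof* The convergence of $\hat\Gamma(\hat D)$ follows from (7). Condition on parts 1–3. Replacing $\hat J$ by $J$ changes the mean of $\psi(\hat D,\hat\eta)$ by $O(N_n\hat\delta^2)$. After this replacement, the mean equals
$$\mathbb E\big[\hat D\{\hat\omega/\omega_0-e^{\hat V-V_0}\}\big].$$
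The expression in braces is $O(\varepsilon)$. By Taylor expansion it equals $\phi-V_0\tilde X^\top(\hat\theta-\theta_0)+O(\varepsilon^2)$, where
$$\phi=(\hat\omega/\omega_0-1)-V_0\{\log(\hat\Lambda/\Lambda_0)+\hat g-g_0+(\hat h-h_0)J\}\in\mathcal T .$$
Use the Cauchy–Schwarz inequality to replace $\hat D$ by $D_n$, and admissibility to remove $\phi$. This gives
$$\mathbb E\,\psi(\hat D,\hat\eta)=-\Gamma(D_n)(\hat\theta-\theta_0)+O_P(N_n^2\delta_n^2)=-\hat\Gamma(\hat D)(\hat\theta-\theta_0)+o_P(n^{-1/2}).$$

Moreover,
$$\{\mathbb E|\psi(\hat D,\hat\eta)-\psi(D_n)|^2\}^{1/2}\lesssim\|\hat D-D_n\|+N_n\hat\delta .\tag{8}$$
The right side is $o_P(1)$, because $\delta_n\le\sqrt n\,\delta_n^2$. Chebyshev's inequality now gives $(\mathbb P_4-\mathbb E)\psi(\hat D,\hat\eta)=\mathbb P_4\psi_0+o_P(n^{-1/2})$. Substitution in Step 4 proves the lemma. ∎

*The closed-form weight.* Condition (a) is immediate for $D_c$. Condition (b) reads $\mathbb E\{w(\tilde X-k_0)|J,Z\}=0$, which is the definition of $k_0$. Since $m/\rho_0$ is a positive function of $Z$, (b) implies $\mathbb E(\rho_0D_c|Z)=0$, and (c) follows. Thus $D_c$ is admissible.

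The variance of $1-(1-\Delta)e^{V_0}$ given $W$ is $\sigma^2$. Hence $\Gamma(D_c)=\operatorname{Var}\psi(D_c)=I_c$, and
$$0\preceq\mathbb E\{\ell^*-\psi(D_c)\}^{\otimes2}=I-I_c .$$
If $\lambda^\top I_c\lambda=0$, then $\lambda^\top\tilde X$ is a function of $(J,Z)$, which forces $\lambda=0$ by (C3). Thus $I_c\succ0$.

All denominators in (3) are bounded away from zero, so $|\hat D_c-D_c|\lesssim\varepsilon$ and $\hat\Gamma(\hat D_c)-I_c=O_P(\delta_n)$. Lemma 3 applies with $N_n=1$ and $\Gamma_0=I_c$.

*The selected weight.* Let $D_l=\Pi q_l$, with $l\le N_n$. Both $D_l$ and $\hat D_l$ are uniformly $O(N_n)$. The operations in (4) are linear in $q_l$, and their denominators are bounded away from zero. The fitted $q_l^{(2)}$ therefore has pointwise error $O(N_n\varepsilon)$. Given part 1, the average that estimates $R$ has bias $O(N_n\|\varepsilon\|)$ and root mean squared fluctuation $O(N_nn^{-1/2})$, both in $L^2(du)$. It follows that the conditional expectations of $\|\hat D_l-D_l\|$ and $|\hat\Gamma(\hat D_l)-\Gamma(D_l)|$, given part 1, are $O(N_n\hat\delta)$.

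By (8), the criterion in Step 3 estimates
$$2\operatorname{tr}\Gamma(D_l)-\mathbb E|\psi(D_l)|^2=\operatorname{tr}I-\mathbb E|\psi(D_l)-\ell^*|^2$$
with conditional expected error $O(N_n^2\hat\delta)$. Sum these bounds over $l\le N_n$. The largest errors in $\hat D_l$ and $\hat\Gamma(\hat D_l)$ are $O_P(N_n^2\delta_n)$, and the largest error in the criterion is $O_P(N_n^3\delta_n)=o_P(1)$.

Since $N_n\to\infty$, Lemma 2 shows that the selected $\psi(D_l)$ converges to $\ell^*$ in $L^2$, in probability. Lemma 3 applies with $\psi_0=\ell^*$ and $\Gamma_0=I$. For both weights, averaging the four expansions and applying the central limit theorem completes the proof. ∎

### A.4 Proof of Theorem 4

*The inequality.* We use the chord argument familiar from the Kantorovich inequality. The function $F(x)=(e^x-1)/x=\int_0^1e^{sx}ds$ is positive and convex on $\mathbb R$. Put $y_+=F(v)-1$ and $y_-=1-F(-v)$. Then
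$$y_++y_-=\frac{2(\cosh v-1)}v,\qquad y_+-y_-=\frac{2(\sinh v-v)}v,\qquad \kappa(v)=\frac{4y_+y_-}{(y_++y_-)^2}.$$

Let $Y\in[0,v]$ have positive mean. Write $\mathbb E^*$ for expectation under its size-biased law, and put $t=\mathbb E^*Y/v$. By convexity and the arithmetic–geometric mean inequality,
$$\frac{\mathbb E(e^Y-1)\,\mathbb E(1-e^{-Y})}{(\mathbb EY)^2}=\mathbb E^*F(Y)\,\mathbb E^*F(-Y)\le(1+ty_+)(1-ty_-)\le\frac1{\kappa(v)} .\tag{9}$$
Apply (9) to $Y=V_0(C,W)$, conditionally on $W$. It gives $\kappa(v)P(\Delta=1|W)\le w$. Taking $a=0$ and $k=\lambda^\top k_0$ in (5), we conclude that $\kappa(v)\lambda^\top I_R\lambda\le\lambda^\top I_c\lambda$.

*Sharpness of (9).* The last inequality in (9) is an equality at $t_*=(y_+-y_-)/(2y_+y_-)$. This value lies in $(0,1)$, because $y_+>y_-$ and
$$y_+y_--\tfrac12(y_+-y_-)=v^{-2}\{v\sinh v-2(\cosh v-1)\}>0,$$
where positivity follows from $\tanh(v/2)<v/2$. Let the size-biased law of $Y$ put mass $t_*$ at $v$ and mass $1-t_*$ at a point decreasing to zero. The left side of (9) then tends to $1/\kappa(v)$.

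With $C$ uniform on $\mathcal U$, the laws of $\Lambda_0(C)$ for smooth $\Lambda_0:\mathcal U\to(0,v)$ with positive derivative are weakly dense among laws on $[0,v]$. We may therefore fix such a baseline for which the left side of (9), at $Y=\Lambda_0(C)$, is as close to $1/\kappa(v)$ as desired. Extend it linearly to zero on $[0,\tau_1]$. Its normalization only moves a constant into $g_0$, which we suppress.

*A model in which $D_c$ is efficient in one direction.* Let $X,Z,E,C$ be independent and satisfy (C3), with $X$ and $J$ Bernoulli$(1/2)$. Put $\lambda=(1,-2)^\top$ and
$$G=X+J-2XJ=\lambda^\top\tilde X+J .$$
Then $G$ is Bernoulli$(1/2)$ and independent of $(J,Z)$. Take $\rho_0=e^{\nu G}$, so that $\theta_0=\nu\lambda$ and $h_0=\nu$. For small $\nu>0$, conditions (C1)–(C4) hold and $V_0\le v$.

Here $w$ is a function of $G$, and $\lambda^\top(\tilde X-k_0)=G-\mathbb E(wG)/\mathbb Ew$. Hence $\lambda^\top D_c$ is a function of $G$, and
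$$\lambda^\top\psi(D_c)=S\phi,\qquad \phi(u,G)=\lambda^\top D_c\,(1-e^{V_0(u,W)}),$$
because the two sides agree on $\{\Delta=0\}$ and both have conditional mean zero.

Since $\rho_0$ takes two distinct values, there are bounded functions $c(u)$ and $a(u)$ with $\phi=c-a\rho_0$. With $x_0=\mathbb Ec(C)/\mathbb E\Lambda_0(C)$, this becomes
$$\phi=(c-x_0\Lambda_0)-V_0\,(a/\Lambda_0-x_0/\rho_0).$$
The first term has mean zero, and $-x_0/\rho_0$ is affine in $G=\lambda^\top\tilde X+J$. Thus $\lambda^\top\psi(D_c)$ equals $x_1\lambda^\top\dot\ell_\theta$ plus a nuisance score, for some constant $x_1$. It is orthogonal to every nuisance score, so it equals $x_1\lambda^\top\ell^*$. Taking covariances with $\lambda^\top\psi(D_c)$ gives $\lambda^\top I_c\lambda=x_1\lambda^\top I_c\lambda$. Hence $x_1=1$ and $\lambda^\top I\lambda=\lambda^\top I_c\lambda$.

Finally, let $\nu\to0$. With $Y=\Lambda_0(C)$,
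$$\lambda^\top I_c\lambda\to\frac{(\mathbb EY)^2}{4\,\mathbb E(e^Y-1)},\qquad \lambda^\top I_R\lambda\to\frac{\mathbb E(1-e^{-Y})}4 .$$
For the second limit, note that the density of $(T,W)$ on $\{\Delta=1\}$, relative to its value at $\nu=0$, tends uniformly to one. At $\nu=0$, the variable $G$ is independent of $(T,C,J,Z)$, so (5) equals $P(\Delta=1)/4$. The ratio of the two limits is the reciprocal of the left side of (9), which was chosen arbitrarily close to $1/\kappa(v)$. ∎
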